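\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sL}{\mathsf{L}}

\title[Universality of switched stability in dimension four]{Universality of the stability problem for linear switched systems in dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that global uniform exponential stability under arbitrary switching is undecidable for continuous-time linear switched systems defined by a fixed, sufficiently large number of $4\times4$ integer matrices. More generally, a subset of $[0,1]^k$ is the set of exponentially stable parameters of a rational affine family of four-dimensional systems if and only if it is effectively open. The family can be chosen so that all of its members are Lyapunov stable and periodically asymptotically stable. For such families the dimension is optimal, since by a theorem of J.~Bochi and I.D.~Morris they are exponentially stable throughout in dimension three. These results follow from an exact realisation of a class of injective piecewise affine maps of the plane as the worst-case dynamics of four-dimensional linear switched systems.
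\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and motivation}

Let $\A=(A_1,\ldots,A_N)$ be a tuple of real $d\times d$ matrices, which we call \emph{modes}. A \emph{trajectory} of the linear switched system $\A$ is an absolutely continuous solution $x\colon[0,\infty)\to\R^d$ of
\begin{equation}
\dot x(t)=\sum_{i=1}^N\chi_i(t)A_ix(t),
\end{equation}
where the \emph{switching law} $(\chi_1,\ldots,\chi_N)$ consists of non-negative measurable functions with sum $1$. The mode $A_i$ is \emph{active} at time $t$ if $\chi_i(t)>0$. The system is \emph{globally uniformly exponentially stable}, or briefly \emph{exponentially stable}, if all trajectories satisfy $\|x(t)\|\le Ce^{-ct}\|x(0)\|$ with the same constants $C,c>0$. It is \emph{Lyapunov stable} if this holds with $c=0$, and \emph{periodically asymptotically stable} if every trajectory with a periodic switching law tends to zero. This article is concerned with the following problem.

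\begin{question}\label{qu:main}
In which dimensions $d$ is there an algorithm that decides whether a tuple of rational $d\times d$ matrices is exponentially stable?
\end{question}

Stability itself always has a finite certificate. Indeed $\A$ is exponentially stable if and only if there are a rational $h>0$ and a rational polytope $K$, with the origin in its interior, such that
\begin{equation}\label{eq:polytope}
(I+hA_i)K\subset\operatorname{int}K\qquad\text{for }i=1,\ldots,N;
\end{equation}
see \cite{MP,Bl}. The difficulty is to certify that stability fails, and the natural candidate for a certificate is a periodic switching law with a trajectory which does not decay. In discrete time the existence of such a law is the finiteness conjecture of Lagarias and Wang \cite{LW}, disproved by Bousch and Mairesse \cite{BoMa}. In continuous time the question was raised by Shorten, Wirth, Mason, Wulff and King \cite{SWMWK}. A periodic certificate exists in the plane, where stability can be analysed explicitly \cite{PR,BBM}. Bochi and Morris \cite{BM} recently proved, by means of a Poincar\'e-Bendixson theorem, that one exists in dimension three. Morris \cite{Mo} showed that none need exist in dimension four. His example, however, is a tensor product of two planar systems, and its worst-case behaviour is described by two periodic orbits. It leaves open the possibility that a slightly wider class of certificates settles Question~\ref{qu:main} in low dimensions.

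The known negative results concern much higher dimensions. Gurvits and Olshevsky \cite{GO} proved NP-hardness when $d$ is part of the input. In discrete time, boundedness of matrix products is undecidable \cite{BT}, and remains so in dimension $47$ \cite{BC}. Shevchenko, Liu and Liu \cite{SLL} have deduced that Lyapunov stability is undecidable in continuous time for $d\ge94$. They leave open both the least such dimension and the decidability of exponential stability.

We show that the problem is already as complicated as it can be in dimension four. By \eqref{eq:polytope}, the stable members of a rational affine family of systems form an effectively open set of parameters. Theorem~\ref{th:sections} states that in dimension four there is no other restriction on this set, even if every member of the family is Lyapunov stable and periodically asymptotically stable. In particular there is no algorithm as in Question~\ref{qu:main} for any $d\ge4$, and a line of $4\times4$ systems with integer coefficients can lose exponential stability at an uncomputable parameter. Among periodically asymptotically stable systems, exponential stability is thus automatic in dimension three and undecidable in dimension four. We also lower the dimension $94$ of \cite{SLL} to $8$, at the price of using more modes.

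The reason to expect such a transition is the following. The trajectories which decide stability lie on a level set of a Lyapunov function. In dimension three this set is a surface, which is the starting point of \cite{BM}. In dimension four it is a three-manifold, and three-dimensional flows can simulate Turing machines \cite{Moo,AMP}. There are two obstacles to using this observation. First, switching is arbitrary: any mode can be used at any point, so each departure from the intended computation has to cause a loss. Second, there are only finitely many modes, and they have to lose exactly nothing along a two-parameter family of intended trajectories, with no spare coordinates in which to keep account of errors. We overcome both obstacles with Lyapunov functions which are piecewise products of powers of linear forms. In logarithmic coordinates the modes which preserve such a product are translations, and so the resulting return map is exactly piecewise affine.

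In \S\ref{se:core} we prove the realisation theorem to which this idea leads. In \S\ref{se:app} we combine it with a recursive machine in the manner of Hooper \cite{Ho} and of Kari and Ollinger \cite{KO} to obtain the results just described. We close with some questions which remain open.

\section{Planar maps as worst-case dynamics in dimension four}\label{se:core}

\subsection{Principal definitions and results}

A \emph{rectangle} will mean a product of two non-degenerate compact intervals with rational endpoints. An affine or piecewise affine map is \emph{rational} if it has finitely many pieces, each with rational coefficients.

\begin{definition}\label{de:block}
A \emph{block family} $(F_q)_{q\in[0,1]^k}$ consists of pairwise disjoint rectangles $R_1,\ldots,R_l$, pairwise disjoint rectangles $R_1',\ldots,R_l'$, and maps $F_q\colon\bigcup_iR_i\to\R^2$ such that
\[
F_q(z)=\big(f_{i,1}(z_1),f_{i,2}(z_2)\big)+\tau_i(q)\in R_i'\qquad\text{for }z\in R_i.
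\]
Here each $f_{i,j}$ is continuous, strictly increasing, rational and piecewise affine, and each $\tau_i$ is rational and affine. An \emph{infinite orbit} of $F_q$ is a sequence $(z^{(n)})_{n\ge0}$ in $\bigcup_iR_i$ such that $z^{(n+1)}=F_q(z^{(n)})$.
\end{definition}

\begin{theorem}\label{th:real}
For every block family $(F_q)$ there exist $N\ge1$ and a rational affine map $\A\colon\R^k\to M_4(\R)^N$ such that for every $q\in[0,1]^k$:
\begin{enumerate}[(i)]
\item $\A(q)$ is Lyapunov stable;
\item $\A(q)$ is exponentially stable if and only if $F_q$ has no infinite orbit;
\item $\A(q)$ is periodically asymptotically stable if and only if $F_q$ has no periodic orbit.
\end{enumerate}
\end{theorem}

The system $\A(q)$ will be a small perturbation of a fixed block triangular \emph{model}, in which a planar system with a periodic worst case drives two contracting coordinates. In \S\ref{ss:grid} we express $F_q$ by a piecewise constant flow on a cubical grid. In \S\ref{ss:clock} we construct the planar system, and in \S\ref{ss:chain} the model, together with a closed chain of local Lyapunov functions along its periodic orbit. In \S\ref{ss:local} we prove that these local functions control all trajectories. Finally, in \S\ref{ss:proof}, we insert a very small copy of the grid into the chain.

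\subsection{Piecewise constant flows on a grid}\label{ss:grid}

The following construction is a grid version of the simulations in \cite{Moo,AMP}. A \emph{programme} consists of integers $n_0,n\ge1$ and a set of \emph{cells}. One cell is the slab $\R^2\times[0,1]$, and the others are some of the unit lattice cubes in $[0,n]^2\times[1,n_0]$. Each cell has a \emph{velocity}, a rational affine function of $q$ which maps $[0,1]^k$ into $(0,\infty)^2$. A \emph{solution} is a Lipschitz curve $\theta\colon[0,n_0]\to\R^2$ such that, for almost every $t$, the derivative $\dot\theta(t)$ is a convex combination of the velocities of cells containing $(\theta(t),t)$. Since velocities are positive, a solution meets the lattice planes at only finitely many times. It is therefore determined by $\theta(0)$.

\begin{lemma}\label{le:grid}
Let $(F_q)$ be a block family and $L$ a rational $2\times2$ matrix with positive determinant. After conjugating the family by a map $z\mapsto Kz+z_0$ with $K\in\N$ and $z_0\in\Z^2$, we have $\bigcup_iR_i\subset(-\infty,0]^2$, and there exist a programme and $e\in\Q^2$ with the following property. For each $q$, a solution with $\theta(0)=z$ exists if and only if $z\in\bigcup_iR_i$, and it then satisfies $\theta(n_0)=LF_q(z)+e$.
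\end{lemma}

\begin{proof}
We first allow velocities which are constant on boxes with rational faces. We describe the motion in the coordinate $z=\theta-(t,t)$, so that the velocity $(1,1)$ means rest. On any bounded set, two kinds of \emph{move} can be performed in a long enough time interval $[t_0,t_1]$. The velocity $(1,1)+\tau(q)/(t_1-t_0)$ translates by $\tau(q)$. For rational $\kappa>0$ and $c$, the velocity which equals $(\kappa,1)$ where $\theta_j>c+t_1$, and $(1,1)$ elsewhere, has the effect
\[
z_1\mapsto z_1+(\kappa-1)\max\{z_j-c,0\}.
\]
The two coordinates may also be exchanged. During a move each point travels along a straight segment. Translations and the moves with $j=1$ generate all increasing rational piecewise affine homeomorphisms in the first coordinate. Taking $j=2$ and $c$ very negative gives shears, so $z\mapsto Lz$ is also a composition of moves.

We may assume that $\tau_i(0)=0$. We give each rectangle its own moves, during which the others rest. After an initial period of rest, contract each $R_i$ towards its lower left corner by a small rational factor. Apply to it a correspondingly reduced copy of moves which realise $(f_{i,1},f_{i,2})$; this keeps it close to that corner. Translate the small rectangles one at a time along polygonal paths, avoiding one another and using intermediate positions if necessary, until the $i$th has the same lower left corner as $F_0(R_i)$. Expand it to $F_0(R_i)$ and translate it by $\tau_i(q)$, which keeps it in $R_i'$. Lastly apply to $\bigcup_iR_i'$ a single sequence of moves realising $L$. Let $K_i$ be the subset of $(\theta,t)$-space swept out by $R_i$ as $q$ ranges over $[0,1]^k$. These sets are compact and pairwise disjoint.

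Rescale space and time by a large integer, so that all boxes and all $R_i$ have integer faces and the $K_i$ are more than $2$ apart in the maximum norm. Keep the unit cubes whose interiors meet some $K_i$, with the velocities used there by $R_i$. Every point of $R_i$ then has the intended solution. Conversely, a solution starting at $z$ passes during the first unit of time through the interiors of the cubes with lower corners $(\lfloor z\rfloor,0)$ and $(\lceil z\rceil,0)$. A cube with lower corner $(\zeta,0)$ is kept only if $\zeta$ is at distance less than $1$ from some $R_i$, and hence lies in it. Thus $\lfloor z\rfloor$ and $\lceil z\rceil$ lie in the same $R_i$, and so does $z$. It remains to translate the cubes into $[0,n]^2\times[1,n_0]$ and to give the initial slab the velocity $(n,n)$.
\end{proof}

\subsection{A planar clock}\label{ss:clock}

\subsubsection{Monomials and rulers}
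A \emph{monomial} will mean a function
\[
v=\sum_i\alpha_i\log\ell_i+\text{const},\qquad\sum_i\alpha_i=1,
\]
where $(\ell_i)$ is a basis of linear forms. It is defined where all the $\ell_i$ are positive, and the forms matter only up to positive multiples. If $\ell_i\circ A=-\lambda_i\ell_i$ for every $i$, we call $\lambda_i$ the \emph{rate} of $\ell_i$. The flow of $A$ preserves $v$ precisely when $\sum_i\alpha_i\lambda_i=0$.

We say that $v'$ \emph{follows} $v$ across the \emph{wall} $\{u=u_*\}$ if $v-v'$ is a function of a ratio $u$ of two linear forms whose only critical point, in the range considered, is a non-degenerate minimum at $u_*$ with value zero. Suppose in addition that $A$ preserves $v$, that $A'$ preserves $v'$, and that $\dot u$ has the same strict sign for both flows. Let $V$ equal $v$ before the wall and $v'$ after it. Then $V$ is $C^1$, and
\begin{equation}\label{eq:glue}
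\begin{aligned}
V&\le v, &dV(Ax)&\le0,&&\text{with equality exactly on and before the wall,}\\
V&\ge v', &dV(A'x)&\le0,&&\text{with equality exactly on and after the wall.}
\end{aligned}
\end{equation}
Indeed $dV(Ax)=d(v'-v)(Ax)$ after the wall, and $dV(A'x)=d(v-v')(A'x)$ before it. Differentiating $dv(A'x)=d(v-v')(A'x)$ along the flow of $A$ gives
\begin{equation}\label{eq:bracket}
dV\big((A'A-AA')x\big)>0\qquad\text{on the wall.}
\end{equation}

The basic example is a \emph{tilt}. Choose two of the forms, $\ell$ and $m$. Replace $\ell$ by $\ell+tm$, replace its exponent $\alpha$ by a number $\alpha'<\alpha$ of the same sign, and add $\alpha-\alpha'$ to the exponent of $m$. With $u=\ell/m$ we have $v-v'=\alpha\log u-\alpha'\log(u+t)+\text{const}$. The only critical point is given by
\begin{equation}\label{eq:tilt}
\frac{\alpha}{u_*}=\frac{\alpha'}{u_*+t},\qquad\text{that is,}\qquad u_*=\frac{t\alpha}{\alpha'-\alpha},
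\end{equation}
and we require that $u_*>0$. The second derivative there is $(\alpha/u_*)^2(1/\alpha'-1/\alpha)>0$. Thus $v'$ follows $v$ for a unique choice of its additive constant.

A \emph{ruler} is the maximum $\Phi$ of finitely many affine functions of one variable, called its \emph{pieces}, considered where it is positive. If $u=\ell/m$ and $\varphi$ is affine, then $\dot m=-m$, $\dot u=\varphi(u)$ is a linear system, along which
\begin{equation}\label{eq:ruler}
\frac{d}{dt}\left(\log m+\int\frac{du}{\Phi}\right)=\frac{\varphi(u)}{\Phi(u)}-1.
\end{equation}
In the plane, the function $V$ obtained from a tilt has the form $\log m+\int du/\Phi$ for a ruler with two pieces, once the sign of $u$ is chosen so that $u$ increases with time.

\subsubsection{Construction of the clock}
\begin{lemma}\label{le:clock}
There exist consecutive closed sectors $I_1,\ldots,I_{16}$ filling a half-plane, and a positive, even, $C^1$ function $P$ on $\R^2\smallsetminus\{0\}$, homogeneous of degree one, with the following properties.
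\begin{enumerate}[(i)]
\item On $I_i$, the function $\log P$ is a monomial $(1+b_i)\log X_i-b_i\log Y_i+\mathrm{const}$ with $b_i>0$. Each of these monomials is a tilt of its predecessor, including the passage from $I_{16}$ to $-I_1$.
\item $X_1=\cdots=X_8$, \ $Y_8=\cdots=Y_{15}$, \ $X_{15}=X_{16}$ and $Y_{16}=-Y_1$.
\item The matrix $B_i$ for which $X_i$ and $Y_i$ have the rates $1$ and $1+1/b_i$ turns $I_i$ anticlockwise. It satisfies $d\log P(B_i\xi)\le0$ for all $\xi\ne0$, with equality exactly on $\pm I_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with four sectors. Let $\sigma\in[\frac15,\frac14]$, let $\beta>0$ be small, and let $J$ be the rotation through $\pi/2$. Consider the triples $(X,Y,b)$ given by
\[
(\xi_1,-\sigma\xi_1-\xi_2,\beta),\quad(\xi_1,\xi_1-\sigma\xi_2,1),\quad(\xi_2,\xi_1-\sigma\xi_2,\beta),\quad(\xi_2,\sigma\xi_1+\xi_2,1).
\]
The last two are the images of the first two under $J$. Each is a tilt of its predecessor, cyclically up to sign. By \eqref{eq:tilt} the first sector begins on the ray through $\xi^0=(1+\beta,-2\sigma)$, and the second ends on the ray through $J\xi^0$. Across these two sectors $Y/X$ falls, respectively,
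\[
\text{from }\frac{\sigma(1-\beta)}{1+\beta}\text{ to }\frac{\beta(1+\sigma^2)}{\sigma(1-\beta)}
\qquad\text{and from }\frac{1+\sigma^2}{1-\beta}\text{ to }\frac{1-\beta}{2}.
\]
Along orbits $X$ is proportional to $(Y/X)^b$. The two modes therefore carry $\xi^0$ to $GJ\xi^0$, where
\[
G=\frac{(1+\beta)(1-\beta)^2}{4\sigma(1+\sigma^2)}\left(\frac{\beta(1+\beta)(1+\sigma^2)}{\sigma^2(1-\beta)^2}\right)^{\beta}\longrightarrow\frac1{4\sigma(1+\sigma^2)}\quad\text{as }\beta\to0.
\]
Fix $\beta$ so small that $G>1$ for $\sigma=\frac15$ and $G<1$ for $\sigma=\frac14$.

The differentials of the four monomials define a continuous closed $1$-form $\omega$, invariant under $\xi\mapsto-\xi$. We check (iii) with $\omega$ in place of $d\log P$. On the $i$th sector, $\omega(B_l\xi)$ is a positive multiple of the quadratic form $Q(\xi)=\det(B_l\xi,B_i\xi)$. If $l=i\pm1$, then $Q$ vanishes on the wall and on the common eigenline of the two modes, which misses the sector. By \eqref{eq:glue}, $Q$ is negative on the rest of the sector. If $l=i+2$, then $Q$ is negative on both edges of the sector by the previous case. Moreover $Q\circ J=-Q$, so the set $\{Q<0\}$ consists of two opposite quadrants. The sector has angle less than $\pi/2$, and so lies in one of them.

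We now subdivide the wall between the first two sectors, and the wall between the second and third. At each of them $\omega=dm/m+du/\max\{\varphi_-,\varphi_+\}$, where $m$ is the common form. Replace this ruler by the maximum of the eight functions
\[
\varphi_s=(1-s)\varphi_-+s\varphi_++ws(1-s),\qquad s=0,\tfrac17,\ldots,1,
\]
where $w>0$ is small. Each of them is maximal on a non-degenerate interval, and the six new intervals shrink to the wall as $w\to0$. The slope of a piece is $-1/b$ if $m=X$ and $1/(1+b)$ if $m=Y$, so the new pieces also have $b>0$. We obtain sixteen sectors which satisfy (ii).

Near a subdivided wall, (iii) holds for its eight modes by \eqref{eq:ruler}. Away from the wall a new mode is, up to scale and an error $O(w)$, a strict convex combination of the two old modes, at least one of which satisfies a strict inequality there. The remaining inequalities near the wall were strict before the change. Hence (iii) holds for small $w$, uniformly in $\sigma$. For small $w$ the period of $\omega$ around the origin still changes sign between $\sigma=\frac15$ and $\sigma=\frac14$. Choose $\sigma$ so that it vanishes, and define $P$ by $d\log P=\omega$.
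\end{proof}

\subsection{A closed chain of monomials in four dimensions}\label{ss:chain}

Write points of $\R^4$ as $x=(\xi,y_1,y_2)$. Put $X=X_8$ and $Y=Y_8$, and normalise $X_i=X-w_iY$ for $9\le i\le15$, so that $w_i>0$. The chain depends on the following \emph{data}: a small number $\varepsilon>0$; numbers $\mu_j,\mu_j',\mu_j''\in(0,\frac12)$ for $j=1,2$; and the forms and exponents of Lemma~\ref{le:clock}, which we allow to be perturbed slightly subject to (ii). Its monomials have the shape
\begin{equation}\label{eq:shape}
a\log X'-b\log Y'-\varepsilon c_1\log Z_1-\varepsilon c_2\log Z_2+\text{const},\qquad a=1+b+\varepsilon c_1+\varepsilon c_2.
\end{equation}

\subsubsection{The chain}
We call $I_1\cup\cdots\cup I_8$ \emph{stage $8$}, and $I_s$ \emph{stage $s$} for $9\le s\le16$. In stage $8$ we use the coordinates $u_0=-Y_1/X$ and $u_j=-y_j/X$. Let $\Phi_0$ be the ruler formed by the first eight planar monomials, and let $\Phi_j(u)=\max\{-u,(1-u)/\bar c_j\}$, where $\bar c_j=1+1/\mu_j$. The corner of $\Phi_j$ is at $y_j/X=\mu_j$. Define
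\begin{equation}\label{eq:V8}
V_8=\log X+g_0(u_0)+\varepsilon g_1(u_1)+\varepsilon g_2(u_2),\qquad g_j=\int\frac{du}{\Phi_j}.
\end{equation}
This function is piecewise of the shape \eqref{eq:shape}. Its first monomial $v_{\mathrm{in}}$ has $(Z_j,c_j)=(y_j,1)$, and its last monomial $v_{\mathrm{out}}$ has $(Z_j,c_j)=(y_j+X,\bar c_j)$.

The rest of the chain leads from $v_{\mathrm{out}}$ to $v_{\mathrm{in}}(-x)$, and in particular has to reverse the sign of each $y_j$. On passing from one stage to the next we tilt the first two forms as in the plane, with the same coefficient $t$ and the same change in $b$. In addition, for $j=1,2$ and $f=7+3j$, we make three changes inside stages.
\begin{enumerate}[(a)]
\item In stage $f$, replace $(y_j+X,\bar c_j)$ by $(Z_j,1)$, where
\[
Z_j=X_f-(y_j+X)=-y_j-w_fY,
\]
and replace $X_f$ by $X_f+\kappa_jZ_j$, with $\kappa_j$ as below.
\item In stage $f+1$, tilt $X_{f+1}+\kappa_jZ_j$ to $X_{f+1}$, changing $c_j$ from $1$ to $\underline c_j=\mu_j''/(\mu_j''+w_f)$.
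\item In stage $f+2$, tilt $Z_j$ to $Z_j+w_fY=-y_j$, changing $c_j$ back to $1$. By \eqref{eq:tilt} the wall is $Z_j/Y=\mu_j''$.
\end{enumerate}
The change (a) is not a tilt. With $u=(y_j+X)/X_f$, the old monomial minus the new one is
\[
-\varepsilon\bar c_j\log u+\varepsilon\log(1-u)-a\log\big(1+\kappa_j(1-u)\big)+\text{const},
\]
where $a$ is the new leading exponent. Its second derivative is positive on $(0,\frac12)$, because $\bar c_j>1$. We define $\kappa_j$ by requiring a critical point at $u=\mu_j'$, so that the new monomial follows the old one across this wall. Then $\kappa_j$ is a rational function of the data, and
\begin{equation}\label{eq:kappa}
\lim_{\varepsilon\to0}\frac{\kappa_j}{\varepsilon}=\hat\kappa_j:=\frac{1}{1+b_f}\left(\frac{\bar c_j}{\mu_j'}+\frac1{1-\mu_j'}\right).
\end{equation}
By \eqref{eq:tilt} the wall of (b) converges as $\varepsilon\to0$ to
\begin{equation}\label{eq:wallb}
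\frac{Z_j}{X_{f+1}}=\frac{1-\underline c_j}{\hat\kappa_j(1+b_{f+1})}.
\end{equation}
Thus all walls depend continuously on the data, up to and including $\varepsilon=0$.

Choose each additive constant so that every monomial follows its predecessor. The tilt at the end of stage $16$ then produces the function
\begin{equation}\label{eq:Theta}
x\mapsto v_{\mathrm{in}}(-x)+\Theta
\end{equation}
for some number $\Theta$, which we call the \emph{defect}. It is continuous in the data, and vanishes when $\varepsilon=0$ and the clock is unperturbed. If the rulers are altered near their corners or between them, then $\Theta$ changes by the change in $\int du/\Phi_0+\varepsilon\int du/\Phi_1+\varepsilon\int du/\Phi_2$.

\subsubsection{The model}
Take $\varepsilon=0$ and the unperturbed clock. For $1\le i\le16$ let $\hat A_i$ act as $B_i$ on $\xi$, and let it give the current form $Z_j$ the rate
\[
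\lambda_j\text{ if }i=9,\quad\lambda_j'\text{ if }i=f+1,\quad1+1/b_i\text{ if }i=f+2,\quad\lambda_j''\text{ if }i=16,
\]
and the rate $1$ otherwise. This is unambiguous: in stages $8$, $f$ and $f+2$ the two forms $Z_j$ differ, up to sign, by a multiple of a planar form which has the same rate.

Let $\xi(t)$ be the periodic trajectory of the clock on $\{P=1\}$, which uses $B_i$ on $\pm I_i$. We wish to lift it to a trajectory $\gamma$ of the model on which
\[
y_j/X=\mu_j\text{ in stage }8,\quad(y_j+X)/X_f=\mu_j'\text{ in stage }f,\quad Z_j/Y=\mu_j''\text{ in stage }f+2,
\]
with $Z_j$ as in (a). These ratios are constant in the stages indicated. On leaving those stages the current form equals $(1+\mu_j)X$, $(1-\mu_j')X_f$ and $(\mu_j''+w_f)Y$ respectively, and these values are bounded below independently of the $\mu$'s. If the $\mu$'s are small, there are therefore unique rates $\lambda_j,\lambda_j',\lambda_j''>1$ which bring it to the next prescribed value. We obtain a trajectory $\gamma$ with $\gamma(t+T_0)=-\gamma(t)$ for some $T_0>0$.

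On entering stage $f+1$, this trajectory has $Z_j/X_{f+1}=(1-\mu_j')(1+b_f)/(1+b_{f+1})$ by \eqref{eq:tilt}. By \eqref{eq:kappa} this exceeds the value \eqref{eq:wallb}. On leaving that stage the same ratio is $O(\mu_j'')$. We choose $\mu_j''$ last, and so small that $\gamma$ crosses the wall \eqref{eq:wallb} in the interior of the stage. The model is now fixed.

\subsection{Control of arbitrary trajectories}\label{ss:local}

For $8\le s\le16$ fix a small open conical neighbourhood $\Omega_s$ of the arc of $\gamma$ in stage $s$. Consider a switched system on $\R^4$ whose modes are partitioned among the stages, together with $C^1$ functions $V_s\colon\Omega_s\to\R$ such that $V_s(cx)=V_s(x)+\log c$ for $c>0$. Extend the notation to all $s\in\Z$ by $\Omega_{s+9}=-\Omega_s$ and $V_{s+9}(x)=V_s(-x)$, giving stages $s$ and $s+9$ the same modes. We call the system \emph{$\delta$-admissible} if:
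\begin{enumerate}[({A}1)]
\item each mode is within $\delta$ of the convex hull of the $\hat A_i$ of its stage, each $\hat A_i$ is within $\delta$ of a mode of its stage, and $V_{16}$ is within $\delta$ of $\log P$ in the $C^1$ sense at unit vectors;
\item $dV_s(Ax)\le0$ on $\Omega_s$ for every mode $A$ of stage $s$;
\item $V_{s+1}\le V_s$ on $\Omega_s\cap\Omega_{s+1}$.
\end{enumerate}
A trajectory with its switching law is \emph{perfect} if $[0,\infty)$ is divided into consecutive compact intervals, labelled by consecutive integers $s$, such that on the $s$th interval only modes of stage $s$ are active, the trajectory lies in $\Omega_s$, and $V_s$ takes a constant value which does not depend on $s$.

\begin{proposition}\label{pr:local}
If $\delta$ is small enough, then every $\delta$-admissible system has the following properties.
\begin{enumerate}[(i)]
\item It is Lyapunov stable.
\item If it is not exponentially stable, it has a perfect trajectory.
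\item If it is not periodically asymptotically stable, it has a perfect periodic trajectory.
\end{enumerate}
\end{proposition}

The bound on $\delta$ does not depend on the number of modes. The proof uses the maximum principle, a classical tool in this subject \cite{PR,Ma}. We also use the standard fact that, as $\delta\to0$, trajectories with bounded initial values subconverge locally uniformly to trajectories of the model, while their coefficient matrices converge weak-$*$.

\begin{proof}
Let $W(x)=\max\{P(\xi),\|y\|/K\}$. In the model $\frac{d}{dt}\|y\|\le-\|y\|+CP(\xi)$. Choose $K>C$ so large that $\|y\|<KP(\xi)$ on $\gamma$. Then $W$ is non-increasing in the model, and grows at most by a factor $e^{O(\delta)t}$ in time $t$ in a $\delta$-admissible system.

Suppose that $W$ is a positive constant along a segment of model trajectory. Then $P=W$ along it, since $\|y\|$ strictly decreases wherever $P<W$. By Lemma~\ref{le:clock}(iii) the switching law is that of a time translate of $\gamma$. The segment therefore approaches a multiple of this translate at least as fast as $e^{-t}$.

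\emph{Step 1: one lap.} Put $\gamma(0)$ in the middle of stage $16$ and write $v=V_{16}$. We claim that the following holds for some $\delta_1>0$ and all $\delta\le\delta_1$. If $|T-T_0|\le\delta_1$, and both $x(0)$ and $-x(T)$ make an angle at most $\delta_1$ with $\gamma(0)$, then
\begin{equation}\label{eq:lap}
v(-x(T))\le v(x(0)),
\end{equation}
and equality implies that $x$ is perfect on $[0,T]$.

Fix a small closed conical neighbourhood $\mathcal C\subset\Omega_{16}$ of $\gamma(0)$ on which $W=P$. Suppose that $v(-x(T))\ge v(x(0))$. Among trajectories with the same initial point and with $-x(T)\in\mathcal C$, the quantity $v(-x(T))$ attains a maximum. It is enough to show that every maximiser uses the stages in order, lying in $\Omega_s$ while it uses stage $s$. For then (A2) and (A3) give \eqref{eq:lap} for the maximiser, so $x$ is itself a maximiser, and all the inequalities along $x$ are equalities.

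Consider any sequence of such maximisers with $\delta_1\to0$, normalised by $W(x(0))=1$. Along any limit $W$ is constant, so the sequence converges uniformly to $\gamma$. In particular the constraint at time $T$ is eventually inactive. Let $A(t)$ be the coefficient matrix. Let the covector $p$ solve $\dot p=-pA(t)$, with $p(T)$ the derivative of $x\mapsto v(-x)$ at $x(T)$. By the maximum principle, at almost every time each active mode maximises $p(t)Ax(t)$ among all modes $A$. The covector $d\log P(\gamma(t))$ solves the limiting adjoint equation, because $\hat A_i$ preserves $P$ over $I_i$ and $P$ is $C^1$. Hence $p$ converges to it uniformly.

By Lemma~\ref{le:clock}(iii) and (A1), outside small fixed neighbourhoods of the times at which $\gamma$ changes stage, only modes of the current stage can be maximal. Consider such a neighbourhood, in which $\gamma$ passes from the mode $\hat A$ to the mode $\hat A'$. Every mode which is maximal somewhere in it is either a mode $A$ of the old stage which is close to $\hat A$, or a mode $A'$ of the new stage which is close to $\hat A'$. Thus $A(t)$ is close to the segment $[\hat A,\hat A']$, and
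\[
\frac d{dt}\,p(A'-A)x=p\,[A'-A,A(t)]\,x=p(\hat A'\hat A-\hat A\hat A')x+o(1).
\]
This is positive by \eqref{eq:bracket} applied to the clock. Once a mode of the new stage is maximal, no mode of the old stage can therefore be maximal later in the neighbourhood. The claim follows.

\emph{Step 2: long trajectories.} Choose $T_1$ large, and then $\delta_2>0$ small. By compactness and the remarks preceding Step~1, the following holds for small $\delta$. Every nonzero trajectory with $W(x(2T_1))\ge e^{-2\delta_2}W(x(0))$ is, after normalisation, as close as we wish to a translate of $\gamma$ on $[T_1-2T_0,2T_1]$.

Divide time into windows of length $T_1$. Call a window \emph{bad} if $W$ is multiplied across it by less than $e^{-\delta_2}$, and \emph{good} otherwise. Apart from segments of bounded length at its ends, a run of consecutive good windows can be cut into laps to which Step~1 applies. By \eqref{eq:lap} and (A1), $W$ grows over the run by a factor at most $e^{O(\delta)}$, whatever its length. For small $\delta$ this factor is less than $e^{\delta_2/2}$. This proves (i), and shows that a trajectory with infinitely many bad windows tends to zero.

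If $x$ does not tend to zero, it is thus eventually a succession of laps, and the values of $v(\pm x)$ at their ends decrease to a finite limit. Any limit of translates $x(\cdot+t_n)$ with $t_n\to\infty$ has equality in \eqref{eq:lap} on every lap. With the limiting switching law it is therefore perfect. A system all of whose trajectories tend to zero is exponentially stable (see \cite[\S3.3]{BM}), so (ii) follows.

\emph{Step 3: periodic laws.} Suppose that a periodic law has a trajectory which does not tend to zero. Its monodromy matrix is power bounded by (i). Hence the real invariant subspace $E$ belonging to the eigenvalues of modulus one is nonzero, and a sequence of powers tends to the identity on $E$. Each nonzero trajectory starting in $E$ is then a limit of its own translates by multiples of the period, and so is perfect for the given law. In particular $x\mapsto\xi$ is injective on $E$. If $\dim E=2$, two of these trajectories start over the bisectors of $I_1$ and $I_9$. For small times the law would then use only modes of stage $8$, and also only modes of stage $9$, which is impossible. So $\dim E=1$, and the trajectories starting in $E$ are periodic.
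\end{proof}

\subsection{Proof of Theorem~\ref{th:real}}\label{ss:proof}

The chain has to be closed exactly using only rational matrices. Let $\LL$ be the $\Q$-vector space spanned by the logarithms of the positive rationals. For a rational $r_0>1$, every positive $c\in\LL$ can be written as
\begin{equation}\label{eq:twologs}
c=\alpha\log r_0+\alpha'\log r,\qquad\alpha,\alpha'\in\Q_{>0},\quad r\in\Q\cap[r_0,r_0^2].
\end{equation}
Indeed $e^{nc}$ is a rational number greater than $r_0^2$ for a suitable integer $n$, and so equals $r_0^lr$ with $l\ge1$. By the \emph{length} of a piece of a ruler $\Phi$ we mean the integral of $du/\Phi$ over the interval on which it is maximal.

\begin{lemma}\label{le:rulers}
Let a rational ruler have a corner of height $H>0$, with adjacent slopes $-1/b_-$ and $-1/b_+$, where $0<b_-<b_+$. Each of the following changes yields a rational ruler.
\begin{enumerate}[(i)]
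\item Given $n$, let $D$ be a sufficiently divisible positive integer and let $\varrho>1$ be rational and close to $1$. The corner can be replaced by $n$ pieces of length $D\log\varrho$, on an interval which shrinks to the corner as $\varrho\to1$.
\item Let $r>1$ be rational, and suppose that the adjacent pieces extend beyond the heights $rH$ and $H/r$. For small rational $\alpha>0$, the part between these heights can be replaced by two pieces, $O(\alpha)$-close to the old ones and with lengths in $\Q\log r$, so that $\int du/\Phi$ decreases by exactly $\alpha\log r$. This is uniform for $r$ in compact subsets of $(1,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A piece of slope $-1/b$ which descends from $H'$ to $H''$ has width $b(H'-H'')$ and length $b\log(H'/H'')$. Let $b_-<\beta_1<\cdots<\beta_n<b_+$. Pieces of slopes $-1/\beta_l$ descending through the heights $H_0>\cdots>H_n$ join the two old lines, and so form a convex function with them, if
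\begin{equation}\label{eq:width}
\sum_{l=1}^n\beta_l(H_{l-1}-H_l)=b_-(H_0-H)+b_+(H-H_n).
\end{equation}
For (i) choose the $\beta_l$ rational, choose $D$ so that every $D/\beta_l$ is an integer, and put $H_l=\varrho^{-D/\beta_l}H_{l-1}$. Then \eqref{eq:width} is a rational linear equation for $H_0$, whose solution tends to $H$ as $\varrho\to1$. For (ii) take the heights $rH$, $H$, $H/r$, together with $\beta_1=b_-+\alpha/(r-1)$ and $\beta_2=b_+-r\alpha/(r-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Choose the $\Omega_s$ so small that the following holds for all data near those of the model. The function $V_8$ is defined on $\Omega_8$, the monomials of stage $s\ge9$ are defined on $\Omega_s$, the ratio $u$ in (a) is less than $\frac12$ on $\Omega_f$, and $v_{\mathrm{in}}$ and $v_{\mathrm{out}}$ are defined on $\Omega_7\cap\Omega_8$ and $\Omega_8\cap\Omega_9$ respectively. Fix $\delta$ as in Proposition~\ref{pr:local}. The ruler $\Phi_0$ has seven corners. Fix a rational $r_0>1$ so close to $1$ that Lemma~\ref{le:rulers}(ii) applies at the last six for all $r\in[r_0,r_0^2]$, on disjoint intervals away from the first corner. Each perturbation below is to be taken small enough for (A1).

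\emph{Step 1: the return map.} To each monomial of a stage $s\ge9$ we attach one mode which preserves it. Its first form has rate $1$, the forms $Z_j$ have approximately their model rates, and the rate of the second form is determined by the others. This mode is close to $\hat A_s$. Let $\eta>0$ be small. In stage $f$ we give the current form $Z_j$ the rate $1+\eta$ before the wall and $1-\eta$ after it. In stage $f+2$ we increase its rate by $\eta$. Once $\eta$ is fixed and the data are close enough to the model, the two modes at every wall move the relevant ratio in the same direction. Let $V_s$ be obtained by gluing the monomials of stage $s$. By \eqref{eq:glue}, condition (A2) holds for $9\le s\le16$.

On the entrance and exit walls of stage $8$ we use the projective coordinates
\[
\zeta_j^{\mathrm{in}}=-\log\frac{y_j}{\mu_jX},\qquad\zeta_j^{\mathrm{out}}=-\bar c_j\log\frac{y_j+X}{(1+\mu_j)X}.
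\]
For the moment take $\varepsilon=0$ and the unperturbed clock, and start at $\zeta^{\mathrm{out}}=(\bar c_1\eta,\bar c_2\eta)$. Adjust $\lambda_j$, $\lambda_j'$ and $\lambda_j''$ in turn by $O(\eta)$, so that the orbit crosses the walls of (a) and (c) in the middle of their stages and arrives at $\zeta^{\mathrm{in}}=0$. It still crosses the wall of (b) inside its stage. All crossings are transverse. Following the modes from wall to wall therefore defines a local diffeomorphism $\rho\colon\zeta^{\mathrm{out}}\mapsto\zeta^{\mathrm{in}}$, which varies continuously with the data and the rates. It preserves orientation. Indeed for $\varepsilon=0$ the two coordinates evolve separately, and each is reversed, since the flow preserves the order of $y_j$ while $X$ changes sign.

Lower an interior piece of $\Phi_0$ very slightly, which makes $\Theta$ positive. Then choose $\varepsilon>0$ very small, and perturb all the data and rates to rational values, keeping $\Theta$ positive and very small. All forms, walls and modes are now rational, and $\Theta\in\LL$.

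In the logarithms of the four forms of a monomial, its mode generates a translation flow with rational velocity. Each adjacent wall is a level set of a difference of two of these logarithms, and on a wall every new form is a positive rational multiple of an old one. It follows that $\rho$ is affine:
\begin{equation}\label{eq:return}
\rho(\zeta)=L^{-1}(\zeta-\zeta^*),\qquad L\in GL_2(\Q),\quad\det L>0,\quad\zeta^*\in\LL^2.
\end{equation}
This holds for every orbit which follows the chain, and these include all orbits starting near $\zeta^*$. The vector $\zeta^*$ is close to $(\bar c_1\eta,\bar c_2\eta)$, so its entries are positive and $O(\eta)$.

\emph{Step 2: inserting the programme.} Apply Lemma~\ref{le:grid} with this matrix $L$. The conjugation does not affect the theorem. For pieces $\varphi_j$ of the three rulers and a vector $\nu\in[0,\infty)^2$, the equations
\begin{equation}\label{eq:modes}
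\dot u_0=\varphi_0(u_0),\qquad\dot u_j=\nu_j\varphi_j(u_j)\ \ (j=1,2),\qquad\dot X=-(1+\varepsilon\nu_1+\varepsilon\nu_2)X
\end{equation}
define a linear vector field, whose matrix is a rational affine function of $\nu$. Along it
\begin{equation}\label{eq:loss}
\frac{dV_8}{dt}=\left(\frac{\varphi_0}{\Phi_0}-1\right)+\varepsilon\nu_1\left(\frac{\varphi_1}{\Phi_1}-1\right)+\varepsilon\nu_2\left(\frac{\varphi_2}{\Phi_2}-1\right)\le0.
\end{equation}
Equality holds precisely when $\varphi_0$ is maximal and $\varphi_j$ is maximal for each $j$ with $\nu_j>0$. In that case $\dot g_0=1$ and $\dot g_j=\nu_j$.

Choose an integer $M$ so large that all velocities of the programme become small on division by $M$. Using Lemma~\ref{le:rulers}(i) with $\varrho$ very close to $1$, replace the corners of $\Phi_1$ and $\Phi_2$ by $n$ pieces of a common length $h\in\LL$, and the first corner of $\Phi_0$ by $n_0$ pieces of length $Mh$. The defect remains positive and in $\LL$. Measure each $g_j$ from the beginning of the new pieces, keeping $v_{\mathrm{in}}$ fixed by an additive constant in \eqref{eq:V8}. In the coordinates
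\[
(\theta_1,\theta_2,t)=\big(g_1/h,\ g_2/h,\ g_0/(Mh)\big)
\]
the triples of new pieces correspond to the unit cubes of $[0,n]^2\times[0,n_0]$. For each cubical cell of the programme we include the mode \eqref{eq:modes} with the corresponding pieces, taking $\nu$ to be its velocity divided by $M$. For the initial slab we do the same with every choice of $\varphi_1$ and $\varphi_2$. These are the only modes which can depend on $q$.

\emph{Step 3: closing the loop.} Write $g=(g_1,g_2)$. Before the new pieces $g=\zeta^{\mathrm{in}}+e^{\mathrm{in}}$, and after them $g=\zeta^{\mathrm{out}}+e^{\mathrm{out}}$, where the constants $e^{\mathrm{in}},e^{\mathrm{out}}\in\LL^2$ tend to zero with $h$. The vector
\begin{equation}\label{eq:Delta}
\Delta=\zeta^*+e^{\mathrm{out}}-he-Le^{\mathrm{in}}\in\LL^2
\end{equation}
thus has positive entries of size $O(\eta)$. Expand each entry as in \eqref{eq:twologs}, which gives four terms in all. For each term $\alpha\log r$ of $\Delta_j$, apply Lemma~\ref{le:rulers}(ii) with this $r$ at an unused corner of $\Phi_0$, making the decrease so small that $\Theta$ stays positive. Let $\varphi_0$ be one of the resulting pieces, of length $\beta\log r$. Include the modes \eqref{eq:modes} with this $\varphi_0$, with all $\varphi_1$ and $\varphi_2$, with $\nu_j=\alpha/\beta$, and with the other entry of $\nu$ equal to zero. These $\nu$ are rational and $O(\eta)$. Crossing the four pieces with equality in \eqref{eq:loss} adds exactly $\Delta$ to $g$.

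Now expand the remaining defect as in \eqref{eq:twologs}, and use Lemma~\ref{le:rulers}(ii) at the last two corners to make $\Theta=0$. For each piece of $\Phi_0$ outside the grid which has no mode yet, include the mode with $\nu=0$. This completes the definition of $\A(q)$. None of the changes to the rulers has affected \eqref{eq:return}.

\emph{Step 4: conclusion.} The system satisfies (A1) for all $q\in[0,1]^k$, and \eqref{eq:loss} gives (A2) in stage $8$. Since every piece of a ruler is at most the ruler, we have $v_{\mathrm{in}}\ge V_8$ with equality only up to the first corners, and $V_8\ge v_{\mathrm{out}}$ with equality only from the last corners onwards. Together with \eqref{eq:glue} and $\Theta=0$, this gives (A3). Proposition~\ref{pr:local} therefore applies, and (i) follows.

By the cases of equality, a perfect trajectory changes stage only on the walls between stages, and in stages $9$ to $16$ it follows the chain. Suppose that it enters stage $8$ with $g=hz$. By \eqref{eq:loss} it traces a solution of the programme, so $z\in\bigcup_iR_i$. It leaves the stage with $g=h(LF_q(z)+e)+\Delta$. By \eqref{eq:return} and \eqref{eq:Delta}, it next enters with $g=hF_q(z)$. A perfect trajectory thus yields an infinite orbit of $F_q$, and a periodic one yields a periodic orbit.

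Conversely, given an infinite orbit, we can follow this itinerary for all time. Indeed $\bigcup_iR_i\subset(-\infty,0]^2$, and as $h$ is small the exit points lie near $\zeta^*$ and beyond all corners of $\Phi_1$ and $\Phi_2$. The functions $V_s$ keep a constant value, so the trajectory does not tend to zero. If the orbit is periodic, then so are the trajectory and its switching law. Parts (ii) and (iii) now follow from Proposition~\ref{pr:local}.
\end{proof}

\section{Applications}\label{se:app}

\subsection{The affine sections of the stability region}

A set $U\subseteq[0,1]^k$ is \emph{effectively open} if it is the intersection of $[0,1]^k$ with the union of a computably enumerable family of open boxes with rational vertices.

\begin{theorem}\label{th:sections}
For every $k\ge1$ there exists $N$ such that the following properties of a set $U\subseteq[0,1]^k$ are equivalent.
\begin{enumerate}[(i)]
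\item $U$ is effectively open.
\item $U=\{q\in[0,1]^k\colon\A(q)\text{ is exponentially stable}\}$ for some rational affine family $\A$ of linear switched systems, of any dimension and with any number of modes.
\item The same holds for a rational affine family $\A\colon\R^k\to M_4(\R)^N$ such that $\A(q)$ is Lyapunov stable and periodically asymptotically stable for every $q\in[0,1]^k$.
\end{enumerate}
\end{theorem}

If $4$ is replaced by $3$ in (iii), then $U=[0,1]^k$ by \cite[\S3.4]{BM}. In particular Theorem~\ref{th:real} is false in dimension three. Theorem~\ref{th:sections} rests on the following statement.

\begin{proposition}\label{pr:machine}
If $U$ is effectively open, there is a block family $(F_q)$ such that no $F_q$ has a periodic orbit, and $F_q$ has an infinite orbit if and only if $q\notin U$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:sections}]
Clearly (iii) implies (ii). For fixed $K$ and $h$, condition \eqref{eq:polytope} is a finite system of strict rational affine inequalities in $q$, so (ii) implies (i). Proposition~\ref{pr:machine} and Theorem~\ref{th:real} show that (i) implies (iii) with $N$ depending on $U$. To remove this dependence, let $(U_e)_{e\ge1}$ be a standard enumeration of the effectively open subsets of $[0,1]^k$, and let $J_e=2^{-e}(\frac34,\frac54)$. Apply the result to $\bigcup_eJ_e\times U_e\subset[0,1]^{k+1}$, and set the first parameter equal to $2^{-e}$.
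\end{proof}

\subsection{Proof of Proposition~\ref{pr:machine}}

The difficulty is that every orbit has to be controlled, including those which do not start from a meaningful input. The remedy, which is to restart the computation recursively during each search of the tape, is due to Hooper \cite{Ho}. Its reversible form is due to Kari and Ollinger \cite{KO}, and the use of a history record to Bennett \cite{Be}. Hooper's theorem was applied to stability problems in \cite{BBKT}, and related to effectively closed sets in \cite{Je}. Since we need a version with real parameters, we give a complete proof.

\subsubsection{Machines}
A \emph{configuration} is a triple $(x,s,y)$, where $x,y\in[0,1]$ and $s$ belongs to a finite set of states. We regard the configurations as the points of unit squares placed far apart in the plane. Each letter of a finite alphabet acts by an increasing rational affine map of $[0,1]$ onto a closed subinterval, and these subintervals are disjoint. Applying such a map \emph{pushes} the letter, and applying its inverse \emph{pops} it. A \emph{rule} $u\,s\,v\to u's'v'$ pops the word $u$ from $x$ and the word $v$ from $y$, pushes $u'$ and $v'$, and changes the state from $s$ to $s'$. The top letters are written next to the state.

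An \emph{operation} changes the state from $s$ to $s'$ and applies to $x$ either an increasing rational piecewise affine homeomorphism between subintervals, or a translation by $\pm q_j/12$. It must be the only instruction leaving $s$ and the only one entering $s'$. An orbit stops if no instruction applies or if $x$ leaves $[0,1]$. A finite set of rules and operations with pairwise disjoint domains and pairwise disjoint images is a block family.

\begin{lemma}\label{le:tests}
There is a finite set of maps of the kind allowed in operations, and a computable sequence of words in these maps, called \emph{tests}, with the following property. If $q\notin U$, every test is defined at every $x$. If $q\in U$, some test is defined at no $x$.
\end{lemma}

\begin{proof}
Identify $[0,1]$ affinely with $[-4,8]$. We use $x\mapsto x/8$, the translations $x\mapsto x\pm q_j$, the identity map of $[3,8]$, and three further maps. The maps $\psi_\pm$ equal $(x\pm2)/2$ on $[-4,3]$, equal $x$ on $[5,8]$, and are affine in between. The map $\psi$ equals $x$ on $[-4,0]$, equals $2x$ on $[0,2]$, and equals $(x+6)/2$ on $[2,8]$.

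Enumerate the rational pairs $(z,\delta)\in[0,1]^k\times(0,\frac13]$ for which the open ball $B(z,3\delta)$ in the maximum norm lies in one of the boxes defining $U$. The balls $B(z,\delta)$ cover $U$. Empty tests are listed while waiting for the enumeration. The test for $(z,\delta)$ begins with $x\mapsto x/8$. Then, for each $j$ and each sign $\pm$, it applies in turn:
\begin{itemize}
\item a nonempty word in $\psi_+,\psi_-$ which maps $[-4,3]$ to within $\delta/2$ of $\mp z_j-2\delta$;
\item the translation by $\pm q_j$;
\item a power $\psi^m$ such that $\psi^m(\delta/2)\ge5$.
\end{itemize}
The word exists because the attractor of the two contractions is $[-2,2]$. The test ends with the identity map of $[3,8]$.

Each group of three steps is defined on $[-4,7]$, is increasing, and maps both $[-4,7]$ and $[5,7]$ into themselves. If $q\in B(z,\delta)$, then $x$ is negative after every group, and the last map is undefined. If $q\notin U$, then $\pm(q_j-z_j)\ge3\delta$ for some $j$ and some sign. From the corresponding group onwards $x\ge5$, and the last map is defined.
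\end{proof}

There is a deterministic machine $\mathcal M$ which, started in a state $s_0$ with arbitrary $x$ and $y$, performs the tests one after another. Indeed a Turing machine can be written as a set of rules, with the two halves of its tape on the two stacks, and by first pushing end markers it avoids reading anything beneath them. It computes the next test, moves all its data to the right stack, and performs the operations while reading the test from that stack. We arrange that $s_0$ is never re-entered and that no two operations are consecutive. Let $C\ge1$ bound the lengths of the words in its rules.

\subsubsection{A reversible machine which consumes fuel}
The letters of $\mathcal M$ and the names of its rules will be called \emph{plain}. We add letters $*$ and $\#$, which are not plain. The \emph{fuel} of a configuration is the number, possibly infinite, of plain letters which can be popped successively from $y$.

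The machine $\mathcal B$ has the operations of $\mathcal M$, a new initial state $\iota$, and the rules below. In them $a$ is any plain letter, $w$ is any plain word of length $C$, and $r$ is any rule $u\,s\,v\to u's'v'$ of $\mathcal M$.
\begin{gather*}
\iota\,wa\to s_0\,\#\#w\#a,\qquad u\,s\,v\to u'{*}\,\sR^1_r\,v',\qquad\sR^1_r\,\#\to\#\,\sR^2_{s'}\,r,\\
\sR^2_{s'}\,\#\to\#\,\sR^3_{s'},\qquad\sR^3_{s'}\,\#wa\to w\,\sL^3_{s'}\,\#a,\\
\#\,\sL^3_{s'}\to\sL^2_{s'}\,\#,\qquad\#\,\sL^2_{s'}\to\sL^1_{s'}\,\#,\qquad{*}\,\sL^1_{s'}\to s'.
\end{gather*}
Each of the \emph{sweeping} states $\sR$ and $\sL$ also has the rules $\sR\,a\to a\,\sR$ or $a\,\sL\to\sL\,a$. The domains of these instructions are disjoint, and by inspection of the letters next to the new state, so are their images. Nothing enters $\iota$.

A \emph{run} is a forward orbit starting in the state $\iota$. During a run the right stack consists of the data of $\mathcal M$, the history, the fuel already used and the remaining fuel, separated by three letters $\#$. After each rule of $\mathcal M$, the machine sweeps right, records the rule, uses $C$ more letters of fuel, and sweeps back. The \emph{age} of a configuration on a run is the number of steps since $\iota$. It is well defined because $\mathcal B$ is injective. A configuration is \emph{turning} if it has the form $\iota\,wb$ or $\sR^3_s\,\#wb$, where $w$ is plain of length at most $C$ and the letter $b$ is not plain. We need two properties.
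\begin{enumerate}[(B1)]
\item On a run with initial fuel $n$, the fuel of each sweeping configuration is less than $n$, and is at most $C$ times its age.
\item Along any infinite forward or backward orbit of $\mathcal B$, the fuel of the sweeping configurations has no finite upper bound.
\end{enumerate}
For (B1), observe that none of the three blocks which are swept is longer than the block of used fuel, which is shorter than $n$. For (B2), an orbit which ends in one infinite sweep has infinite fuel if the sweep goes right, and unbounded fuel if it goes left. Otherwise the orbit makes infinitely many round trips. In forward time the third block then grows without bound, and its length is the fuel when the machine stands at its left end. In backward time this block would shrink for ever, which is impossible.

\subsubsection{The recursive machine}
The machine $\mathcal H$ has states $(s,+)$ and $(s,-)$ for each state $s$ of $\mathcal B$. If $s$ is sweeping, each of these is split into an arrival copy and a departure copy, and we add non-plain letters $\langle s,\pm\rangle$. There are four kinds of instruction.
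\begin{itemize}
\item \emph{Steps.} With the sign $+$ apply $\mathcal B$, and with the sign $-$ apply its inverse.
\item \emph{Turns.} In a turning configuration, change the sign from $+$ to $-$.
\item \emph{Calls.} From the arrival copy of $(s,\pm)$, push $\langle s,\pm\rangle$ on $x$ and go to $(\iota,+)$.
\item \emph{Returns.} From $(\iota,-)$, pop $\langle s,\pm\rangle$ from $x$ and go to the departure copy of $(s,\pm)$.
\end{itemize}
Steps and turns leave from departure copies and lead to arrival copies. The domains and the images are again disjoint, so $\mathcal H$ is a block family $(F_q)$.

Consider a call with finite fuel $n$. By (B1) and induction on $n$, unless the orbit stops, the call executes a run of $\mathcal B$ up to a turning configuration, undoes it, and returns with $x$ and $y$ restored. The same induction shows that the orbit does not stop if $q\notin U$ and the fuel is followed by a non-plain letter. The latter condition holds for every call made during a run. Hence if $q\notin U$, any configuration with state $(\iota,+)$ and infinite fuel has an infinite orbit.

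We claim that, for any $q$, every infinite orbit of $\mathcal H$ contains configurations which lie on runs of $\mathcal B$ and have arbitrarily large age. Suppose otherwise. A call with large or infinite fuel reaches a large age, so the calls along the orbit have bounded fuel, and all of them return. Delete these completed calls. What remains is an infinite sequence of steps, turns and returns. If it had finitely many returns, it would end with an infinite forward or backward orbit of $\mathcal B$. This contradicts (B2), since a call is made at every sweeping configuration.

There are therefore infinitely many remaining returns, with fuels $n_1,n_2,\ldots$, say. The configurations between the $l$th and the $(l+1)$th of them lie on the run of $\mathcal B$ which starts at the configuration of the latter. The first of these configurations is sweeping and has fuel $n_l$. By (B1) we have $n_l<n_{l+1}$, and its age is at least $n_l/C$. These ages tend to infinity, which proves the claim.

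A configuration determines its age, so the claim shows that there are no periodic orbits. If $q\in U$, then $\mathcal M$ fails a test within a number of steps which does not depend on $x$ and $y$. The runs of $\mathcal B$ then have bounded length, and the claim shows that there is no infinite orbit. This proves Proposition~\ref{pr:machine}.\qed

\subsection{Undecidability and uncomputable thresholds}

\begin{corollary}\label{co:undec}
There exists $N$ such that, for every $d\ge4$, no algorithm decides whether an $N$-tuple of $d\times d$ integer matrices is exponentially stable. This remains true if the tuple is promised to be Lyapunov stable and periodically asymptotically stable.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:sections} to the union of those intervals $J_e=2^{-e}(\frac34,\frac54)$ for which the $e$th Turing machine halts. Then $\A(2^{-e})$ is exponentially stable exactly when that machine halts. Clearing denominators only rescales time. For $d>4$, add the block $-I$ to every mode.
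\end{proof}

\begin{corollary}
Let $q_*\in(0,1)$. There exist tuples $\A$ and $\B$ of $4\times4$ integer matrices such that
\[
\{q\in[0,1]\colon\A+q\B\text{ is exponentially stable}\}=[0,q_*)
\]
if and only if $q_*$ is the limit of a computable increasing sequence of rationals. In particular $q_*$ can be uncomputable.
\end{corollary}

\begin{proof}
This is the condition for $[0,q_*)$ to be effectively open. The sum of $4^{-e}$ over the halting machines satisfies it and is not computable.
\end{proof}

\begin{corollary}
There exists $N$ such that Lyapunov stability is undecidable for $N$-tuples of $8\times8$ integer matrices.
\end{corollary}

\begin{proof}
If $\Psi(t)$ is the fundamental matrix of $(A_i)$ for some switching law, then the modes $\left(\begin{smallmatrix}A_i&I\\0&A_i\end{smallmatrix}\right)$ have the fundamental matrix $\left(\begin{smallmatrix}\Psi&t\Psi\\0&\Psi\end{smallmatrix}\right)$. These matrices are uniformly bounded if and only if $\|\Psi(t)\|=O(1/t)$ uniformly in the law. By submultiplicativity this is equivalent to exponential stability of $(A_i)$, so Corollary~\ref{co:undec} applies.
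\end{proof}

\section{Generalisations and directions for future work}

Our results do not answer Question~\ref{qu:main} in dimension three. By \cite{BM} the failure of exponential stability is there witnessed by a periodic trajectory. To obtain an algorithm one would also need to describe that trajectory by finitely many numbers, and to decide an exact equality between transcendental quantities.

The number of modes in our construction is large, and we have not estimated it. The method needs a separate mode for each cell of the grid, so it gives no information about pairs of matrices.

\begin{question}
Is exponential stability decidable for pairs of $4\times4$ rational matrices? What if their difference has rank one, as in the classical absolute stability problem?
\end{question}

Finally, all the four-dimensional systems constructed here are Lyapunov stable, because a failed test causes a loss and nothing causes a gain. It would be interesting to know whether a quantitative form of Proposition~\ref{pr:local} would allow gains to be programmed as well, and so show that Lyapunov stability is also undecidable in dimension four.

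\end{document}
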